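# FROM GLOBAL TO UNIFORM FAIRNESS: THE EXACT ACCURACY COST FOR SCORES WITH CONCAVE ROC CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global fairness constrains the group disparity of a score function on average over acceptance rates. A deployed system uses one rate, where the disparity can far exceed this average. We study how much accuracy must be given up to obtain a guarantee at every rate. For scores with a concave ROC curve, which include calibrated scores, we determine the worst-case cost exactly. If such a score has global fairness gap $\varepsilon$, a randomized post-processing has disparity at most $\varepsilon$ at every acceptance rate and retains at least $19/27$ of its AUC above chance. The constant cannot be improved, even for two groups and even if the score is retrained. More generally, with disparity at most $\lambda\varepsilon$, the optimal fraction is $\lambda-\lambda^2/4$ for $\lambda\le 2/3$ and $1-8/(27\lambda)$ for $\lambda\ge 2/3$. For arbitrary scores and $\lambda\ge1$, we show that the worst-case AUC cost lies between $4/(27\lambda)$ and $1/(6\lambda)$, and that the latter is exact for post-processing rules fixed in advance. All results are at the population level.

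## 1 INTRODUCTION

Score-based decision systems often fix their acceptance rate only after the score has been learned. Fairness imposed at one threshold need not survive a change of threshold (Xian & Zhao, 2024), which has motivated constraints on the entire score distribution (Jiang et al., 2020; Vogel et al., 2021). The Kolmogorov–Smirnov (KS) constraint bounds the disparity at every threshold. Anonymous (2027) proposes *global fairness*, which bounds the disparity averaged over acceptance rates, and reports better accuracy–fairness trade-offs than a KS-based method on three benchmarks.

An average constraint is weaker than a uniform one, so it permits higher accuracy. The question is how large this advantage can be. Comparing the two measures on a fixed score gives no answer, because their ratio is unbounded. Earlier repair methods do not answer it either. Quantile-based repairs (Feldman et al., 2015; Kwegyir-Aggrey et al., 2023) use the sensitive attribute at prediction time. Without that attribute, optimal fair classifiers at different thresholds need not be nested (Divol & Gaucher, 2024), so they cannot simply be assembled into one score. We know of no earlier sharp comparison between the accuracies attainable under the two constraints.

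Our key observation is that randomizing ranks can spread a concentrated disparity over many acceptance rates at a bounded cost. Uniform noise already does this, but it is not optimal. To obtain the exact constant, we put prices on the acceptance rates, as in Lagrangian reductions for fair classification (Agarwal et al., 2018), and construct a randomization for each system of prices. The construction uses copulas (Nelsen, 2006) and the convex-minorant pooling of isotonic regression (Barlow et al., 1972).

The contributions are the following.

- For scores with a concave ROC curve, we determine the exact fraction of above-chance AUC that can be retained when a global gap $\varepsilon$ is converted into a KS gap $\lambda\varepsilon$, for every $\lambda>0$. The conversion is randomized and does not use the sensitive attribute at prediction time.
- We give a two-group example on which no score, however trained, does better. At equal budgets, its AUC advantage for global fairness approaches $4/27\approx0.148$.
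- For arbitrary scores, we identify the optimal conversion fixed in advance. It shows that the advantage at equal budgets never exceeds $1/6\approx0.167$. For non-concave ROC curves we do not close the gap between $4/27$ and $1/6$.

## 2 Fairness and Accuracy of Score Functions

Let $(X,Y,Z)$ be a feature, a label in $\{-1,1\}$ and a sensitive attribute in $\{-1,1\}$.Both labels and both groups have positive probability, and $p:=\mathbb P(Y=1)$. A score $s$ is a function of $X$ and, possibly, of an independent random seed. Scores are assumed to have a continuous CDF $F$, so the rank $U:=1-F(s)$ is uniform on $[0,1]$. At acceptance rate $\alpha$, an individual is accepted when $U\le\alpha$.

**Fairness Measures.** The signed demographic parity gap at rate $\alpha$ is
$$d_s(\alpha):=\mathbb P(U\le\alpha\mid Z=1)-\mathbb P(U\le\alpha\mid Z=-1).$$
The global and uniform gaps are
$$\Delta_G(s):=\int_0^1|d_s(\alpha)|\,d\alpha,\qquad \mathrm{KS}(s):=\max_\alpha|d_s(\alpha)|.$$

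**Predictive Utility.** Let $v_s(\alpha):=\mathbb P(U\le\alpha\mid Y=1)-\mathbb P(U\le\alpha\mid Y=-1)$. Both $d_s$ and $v_s$ are Lipschitz and vanish at $0$ and $1$. By the rank-sum formula for AUC,
$$\mathrm{Lift}(s):=\mathrm{AUC}(s)-\frac12=\int_0^1v_s(\alpha)\,d\alpha=\frac{1/2-\mathbb E[U\mid Y=1]}{1-p}.\tag{1}$$
Global accuracy, the accuracy averaged over acceptance rates, equals $1/2+2p(1-p)\,\mathrm{Lift}(s)$ (Anonymous, 2027, Theorem 4.2). Every ratio of lifts below is therefore also a ratio of above-chance global accuracies.

We call $s$ *proper* if $v_s$ is concave. Equivalently, its ROC curve is concave, or $\mathbb P(Y=1\mid s)$ is nondecreasing in $s$. Calibrated scores are proper.

## 3 Uniform Fairness under a Global Budget

**A Motivating Example.** The hardest case has all qualified individuals at the top of the ranking, where they create a disparity that the following individuals remove gradually.

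**Example 3.1.** *Let $0<p<a\le1$, $0<\pi<1$, and $0<h\le\min\{p/\pi,\,(a-p)/(1-\pi)\}$. Let $X$ be uniform on $[0,1]$, and let $Y=1$ exactly when $X\le p$. Set $\mathbb P(Z=1\mid X=x)=\pi+\pi(1-\pi)\sigma(x)$, where*
$$\sigma=\frac hp\,\mathbf 1_{[0,p]}-\frac h{a-p}\,\mathbf 1_{(p,a]}.$$
*The score $s(x)=-x$ is proper, with $\mathrm{AUC}(s)=1$, $\mathrm{KS}(s)=h$ and $\Delta_G(s)=ah/2$. For $0\le t\le1$, every score $s'$ with $\mathrm{KS}(s')\le th$ satisfies*
$$\mathrm{AUC}(s')\le1-\frac{a-p}{1-p}\cdot\frac{(1-t)^2}{2}.\tag{2}$$

Equal budgets correspond to $t=a/2$. With balanced groups, balanced labels and $a=1$, the loss in Eq. (2) is already $1/8$. With $a=2/3$ and $p\to0$, it approaches $4/27$. Optimizing over $a$ for other budgets leads to the following function.

**Definition 3.2 (Retention curve).** *For $\lambda>0$, let*
$$\Psi(\lambda):=\begin{cases}\lambda-\lambda^2/4,&\lambda\le2/3,\\[2pt] 1-\dfrac{8}{27\lambda},&\lambda\ge2/3,\end{cases}\qquad a_\lambda:=\min\Big\{1,\frac{2}{3\lambda}\Big\}.$$

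Our main result states that no proper score is harder to convert than those in Example 3.1.

**Theorem 3.3 (Exact cost for proper scores).** *Let $\lambda>0$.*

*(i) For every distribution and every proper score $s$, there is a score $s'$, depending only on $s$ and an independent seed, such that*
$$\mathrm{KS}(s')\le\lambda\,\Delta_G(s)\qquad\text{and}\qquad\mathrm{Lift}(s')\ge\Psi(\lambda)\,\mathrm{Lift}(s).$$

*(ii) For every $0<\varepsilon<a_\lambda^2/2$ and every $c>\Psi(\lambda)$, there are a distribution and a proper score $s$ with $\Delta_G(s)=\varepsilon$ and $\mathrm{AUC}(s)=1$ such that every score $s'$ with $\mathrm{KS}(s')\le\lambda\varepsilon$ has $\mathrm{Lift}(s')<c\,\mathrm{Lift}(s)$.*

Part (i) places no restriction on the disparity curve, which may change sign and have arbitrarily many narrow peaks. Part (ii) applies to all scores, including randomized scores trained from scratch. Post-processing is thus as good as retraining in the worst case. Table 1 gives numerical values.

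Table 1: Worst-case cost of converting a global gap $\varepsilon$ into a KS gap $\lambda\varepsilon$.

| $\lambda$ | Lift retained, proper scores | AUC lost, proper scores | AUC lost, all scores, best fixed rule |
|---|---|---|---|
| $1/2$ | $7/16$ | $9/32$ | $7/24$ |
| $1$ | $19/27$ | $4/27$ | $1/6$ |
| $2$ | $23/27$ | $2/27$ | $1/12$ |
| $4$ | $25/27$ | $1/27$ | $1/24$ |

## 4 Post-Processing Algorithm

**Randomized Re-Ranking.** A *re-ranking* draws a new uniform rank $U'$ from $U$ and an independent seed, and outputs $s'=-U'$. We represent it by its centered copula
$$H(q,\beta):=\mathbb P(U\le q,\ U'\le\beta)-q\beta.$$
Throughout, write
$$N(q):=q(1-q),\qquad T(q,\beta):=\min\{q(1-\beta),\,(1-q)\beta\}.$$
The identity re-ranking has $H=T$, and $\int_0^1T(q,\beta)\,d\beta=N(q)/2$.

We call a re-ranking *monotone* if each $H(\cdot,\beta)$ is concave. This means that a better original rank never lowers the probability of acceptance. In that case, $\omega_\beta:=-\partial_q^2H(\cdot,\beta)$ is a finite nonnegative measure on $(0,1)$. Since $\mathbb P(U'\le\beta\mid U=q)=\beta+\partial_qH(q,\beta)$ for almost every $q$, integration by parts gives
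$$d_{s'}(\beta)=\int d_s\,d\omega_\beta,\qquad v_{s'}(\beta)=\int v_s\,d\omega_\beta.\tag{3}$$

**An Optimal Conversion for Proper Scores.** The conversion in Theorem 3.3 is any solution of the following system with $D=|d_s|$. The system is linear in $H$ and does not involve the labels.

**Theorem 4.1 (Feasibility).** *Let $D:[0,1]\to[0,\infty)$ be Lipschitz with $D(0)=D(1)=0$, and let $\lambda>0$. There is a monotone re-ranking such that*
$$\int D\,d\omega_\beta\le\lambda\int_0^1D(u)\,du\qquad\text{for all }\beta\in[0,1],\tag{4}$$
$$2\int_0^1H(q,\beta)\,d\beta\ge\Psi(\lambda)\,N(q)\qquad\text{for all }q\in[0,1].\tag{5}$$

Eq. (4) gives uniform fairness. Eq. (5) says that, for every $q$ simultaneously, the new score separates the original top $q$-fraction from the rest with AUC at least $(1+\Psi(\lambda))/2$.

The proof first replaces Eq. (4) by a weighted average over rates. For given weights, it divides the ranks into blocks. Within each block, it truncates $T$ at a concave level and then pools ranks on random intervals. The main step shows that the accuracy left over after truncation pays for the pooling.

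**A Fixed Conversion for Arbitrary Scores.** A simpler rule needs neither properness nor knowledge of the disparity curve. Let $(x)_+:=\max\{x,0\}$ and
$$L(\lambda):=\frac{1-(1-\lambda)_+^3}{6\lambda}.$$

**Theorem 4.2 (Optimal fixed rule).** *Let $\lambda>0$, and let $\xi$ be independent and uniform on $[0,1]$. For every score $s$, the score $s'=-(\lambda U+\xi)$ satisfies*
$$\mathrm{KS}(s')\le\lambda\Delta_G(s),\qquad \mathrm{AUC}(s')\ge\mathrm{AUC}(s)-L(\lambda).$$
*Any single re-ranking that satisfies the first inequality for all distributions and scores has worst-case AUC loss at least $L(\lambda)$.*

**Consequences for Globally Fair Learning.** For a distribution $P$, let $A_G(\varepsilon)$ and $A_{\mathrm{KS}}(\varepsilon)$ be the suprema of AUC over all scores with $\Delta_G\le\varepsilon$ and $\mathrm{KS}\le\varepsilon$, respectively.

**Corollary 4.3.** *For $\lambda\ge1$ and $0<\varepsilon<2/(9\lambda^2)$,*
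$$\frac4{27\lambda}\le\sup_P\big[A_G(\varepsilon)-A_{\mathrm{KS}}(\lambda\varepsilon)\big]\le\frac1{6\lambda}.$$
*Over distributions for which a proper score attains $A_G(\varepsilon)$, the supremum equals $4/(27\lambda)$.*

The lower bound is Theorem 3.3(ii). The upper bounds follow from Theorem 4.2 and from Theorem 3.3(i) with $\mathrm{Lift}\le1/2$.

## 5 Conclusion

We quantified how much accuracy can be gained by averaging disparity over acceptance rates instead of bounding it at each rate. For scores with a concave ROC curve and equal budgets, the worst-case gain over uniformly fair randomized scores is exactly a factor of $27/19$ in above-chance AUC. Relaxing the uniform budget reduces this advantage along the curve $\Psi$. Whether the same curve holds for non-concave ROC curves remains open. We have also not studied finite-sample estimation or restricted model classes.

## A Extension to Equality of Opportunity and Several Groups

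Eq. (3) holds for the difference in acceptance probabilities conditional on any two positive-probability events determined by $(X,Y,Z)$. Consider finitely many such signed gaps $d_1,\dots,d_m$, and apply Theorem 4.1 with $D=\max_j|d_j|$. After re-ranking, every gap is at most $\lambda\int_0^1D$ in absolute value at every rate. A proper score still retains a fraction $\Psi(\lambda)$ of its lift, by the proof of Theorem 3.3(i).

The guarantee therefore extends to equality of opportunity, equalized odds and any finite number of groups, with the same constant. Our sharpness statement concerns demographic parity.

## B Proofs

### B.1 Proofs Related to Section 3

*Proof of Example 3.1.* The conditional densities of $X$ in the two groups are $1+(1-\pi)\sigma$ and $1-\pi\sigma$. They are nonnegative by the bound on $h$, and their difference is $\sigma$. Hence $d_s$ is a triangle of height $h$ with base $[0,a]$, while $v_s$ is a triangle of height $1$ with base $[0,1]$. This proves the claims about $s$.

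At any threshold of $s'$, let $x$ and $y$ be the accepted fractions of $[0,p]$ and $(p,a]$. The disparity is $h|x-y|$, so $y\ge(x-t)_+$. The true positive rate is $x$, and the false positive rate is at least $\frac{a-p}{1-p}(x-t)_+$. Integrating over $x\in[0,1]$ gives Eq. (2). □

*Proof of Theorem 3.3.* For (i), apply Theorem 4.1 with $D=|d_s|$. Eqs. (3) and (4) give $\mathrm{KS}(s')\le\lambda\Delta_G(s)$. Since $s$ is proper, $\nu:=-v_s''$ is a finite nonnegative measure. The function $T$ is the Green kernel of $[0,1]$, so
$$v_s(u)=\int T(q,u)\,\nu(dq),\qquad H(q,\beta)=\int T(q,u)\,\omega_\beta(du).$$
By Eq. (3) and Fubini's theorem, $v_{s'}(\beta)=\int H(q,\beta)\,\nu(dq)$. Eq. (5) now yields
$$\mathrm{Lift}(s')\ge\Psi(\lambda)\int\frac{N(q)}2\,\nu(dq)=\Psi(\lambda)\,\mathrm{Lift}(s).$$

For (ii), use Example 3.1 with $a=a_\lambda$, $h=2\varepsilon/a$, $\pi=p$ and $t=\lambda a/2$. Since $h<a$, these parameters are admissible for all small $p$. By Eq. (2), every score with $\mathrm{KS}(s')\le\lambda\varepsilon=th$ satisfies
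$$\frac{\mathrm{Lift}(s')}{\mathrm{Lift}(s)}\le1-\frac{a-p}{1-p}\Big(1-\frac{\lambda a}2\Big)^2.$$
The right side tends to $\Psi(\lambda)$ as $p\to0$. □

### B.2 Proofs Related to Section 4

We first describe the two operations used to construct re-rankings.

**Lemma B.1 (Truncation).** *Let $w$ be concave on $[0,1]$ with $0\le w\le N$. Then $H_w(q,\beta):=\min\{T(q,\beta),w(q)\}$ is a monotone re-ranking. For $0<q<1$,*
$$2\int_0^1H_w(q,\beta)\,d\beta=2w(q)-\frac{w(q)^2}{N(q)}.\tag{6}$$

*Proof.* The function $C=q\beta+H_w$ has the boundary values of a copula. For $0<q<1$,
$$\partial_\beta C(q,\beta)=\begin{cases}1,&\beta<w(q)/(1-q),\\ q,&w(q)/(1-q)<\beta<1-w(q)/q,\\ 0,&\beta>1-w(q)/q.\end{cases}$$
Both breakpoints are nondecreasing in $q$, because $w$ is concave and vanishes at $0$ and $1$. Thus $\partial_\beta C$ is nondecreasing in $q$, and $C$ is a copula. Each $H_w(\cdot,\beta)$ is a minimum of concave functions. Eq. (6) is the area formula for a trapezoid. □

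**Lemma B.2 (Random pooling).** *Let $t>0$. Let $\gamma$ be continuous and concave on $[0,1]$, with $\gamma(0)=\gamma(1)=0$ and $S:=\gamma-tN\ge0$. There are random variables $Q_q\in[0,1]$, for $q\in[0,1]$, with the following properties.*

*(a) $\mathbb EQ_q=q$ and $\mathbb E\gamma(Q_q)=tN(q)$.*

*(b) If $H$ is a monotone re-ranking, so is $(q,\beta)\mapsto\mathbb EH(Q_q,\beta)$.*

*(c) If $S(q)=0$, then $Q_q=q$. If $q$ lies in a component $(q_1,q_2)$ of $\{S>0\}$, then $Q_q\in[q_1,q_2]$. In that case, for any $A\ge S(q)$ and $B\ge(q-q_1)(q_2-q)$,*
$$\operatorname{Var}Q_q\le\frac{AB}{A+tB}.$$

*Proof.* For $\tau\in[0,1]$, let $f_\tau:=\tau\gamma-tN$, and let $\check f_\tau$ be its greatest convex minorant. If $q$ lies in a component of $\{f_\tau>\check f_\tau\}$, let $Q_{q,\tau}$ be supported on the two endpoints of that component, with mean $q$. Otherwise let $Q_{q,\tau}=q$. Then
$$\check f_\tau(q)=\mathbb Ef_\tau(Q_{q,\tau})=\min_{Q\in[0,1]:\ \mathbb EQ=q}\mathbb Ef_\tau(Q).\tag{7}$$

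For $\tau'<\tau$, we have $f_{\tau'}=(\tau'/\tau)f_\tau-(1-\tau'/\tau)tN$. Since $-N$ is convex, every point where $f_\tau=\check f_\tau$ also has $f_{\tau'}=\check f_{\tau'}$. The components therefore grow with $\tau$, and their endpoints are measurable in $\tau$. At $\tau=1$ we have $\check f_1=0$, so the components are those of $\{S>0\}$. Define $Q_q$ by drawing $\tau$ uniformly and then drawing $Q_{q,\tau}$. The support claims in (c) follow.

For fixed $\tau$, the function $\mathbb EH(Q_{q,\tau},\beta)$ interpolates $H(\cdot,\beta)$ linearly on each component. It represents the re-ranking that first redraws $U$ uniformly within its component and then applies $H$. Linear interpolation preserves concavity. Averaging over $\tau$ proves (b).

Fix $q$, and put $V_\tau:=\operatorname{Var}Q_{q,\tau}$ and
$$\psi(\tau):=\check f_\tau(q)+tN(q)=\tau\,\mathbb E\gamma(Q_{q,\tau})+tV_\tau.$$
By Eq. (7), $\psi$ is a minimum of affine functions with bounded slopes. It is therefore concave and Lipschitz, and $\psi'(\tau)=\mathbb E\gamma(Q_{q,\tau})$ almost everywhere. Since $\psi(0)=0$ and $\psi(1)=tN(q)$, integration proves (a).

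Moreover, $(\psi(\tau)/\tau)'=-tV_\tau/\tau^2$ almost everywhere, and $\psi(\tau)/\tau\le\gamma(q)$. Hence
$$t\int_0^1\frac{V_\tau}{\tau^2}\,d\tau\le\gamma(q)-tN(q)\le A.$$
Also $V_\tau\le(q-q_1)(q_2-q)\le B$. For every $\theta\in(0,1)$, it follows that
$$\operatorname{Var}Q_q=\int_0^1V_\tau\,d\tau\le\int_0^1\Big[\frac{\theta^2V_\tau}{\tau^2}+B\Big(1-\frac{\theta^2}{\tau^2}\Big)_+\Big]d\tau\le\frac{\theta^2A}{t}+(1-\theta)^2B.$$
Taking $\theta=tB/(A+tB)$ proves (c). □

The next lemma combines the two operations and contains the main estimate.

**Lemma B.3 (One block).** *Let $\mu$ be a finitely supported nonnegative measure on $(0,1)$ of mass at most one. Suppose that $t>0$ and $\int T(q,\beta)\,\mu(d\beta)\ge tN(q)$ for all $q$. Then there is a monotone re-ranking such that, for all $q$,*
$$\int H(q,\beta)\,\mu(d\beta)=tN(q),\qquad 2\int_0^1H(q,\beta)\,d\beta\ge\Psi(2t)N(q).$$

*Proof.* Comparing slopes at $0$ and $1$ gives $\int(1-\beta)\,d\mu\ge t$ and $\int\beta\,d\mu\ge t$. Thus $t\le1/2$. We have $\Psi(2t)=2t-t^2$ for $t\le1/3$. For $1/3\le t\le1/2$,
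$$2t-t^2-\Psi(2t)=\frac{(3t-1)^2(4-3t)}{27t}\ge\frac{(3t-1)^2}{6}.\tag{8}$$

*Step 1: Construction.* For $0<q<1$, the map $z\mapsto\int\min\{T(q,\beta),z\}\,\mu(d\beta)$ is strictly increasing on $[0,\max_{\beta\in\operatorname{supp}\mu}T(q,\beta)]$. By hypothesis, it takes the value $tN(q)$ at a unique point $w_0(q)$ of this interval. Uniqueness and joint continuity imply that $w_0$ is continuous. Since $tN\le w_0\le N$, it extends continuously by zero to both endpoints.

Let $w$ be the least concave majorant of $w_0$. Then $tN\le w\le N$. Define
$$\gamma(q):=\int H_w(q,\beta)\,\mu(d\beta),\qquad S:=\gamma-tN,\qquad A:=w-tN,\qquad B:=N-w.$$
The function $\gamma$ is concave, and
$$0\le S\le A,\qquad B\ge0,\qquad A+B=(1-t)N.$$
Also $S=0$ wherever $w=w_0$. Thus $w$ is affine on each component of $\{S>0\}$.

Apply Lemma B.2 to $\gamma$, and set $H(q,\beta):=\mathbb EH_w(Q_q,\beta)$. This is a monotone re-ranking, and it satisfies the required equality.

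*Step 2: An identity for the accuracy.* Let $\phi:=AB/N$, with $\phi(0)=\phi(1)=0$. Expanding the product gives
$$2w-\frac{w^2}{N}=(1-t)w+tN+\phi.$$
Fix $q\in(0,1)$, and write $Q:=Q_q$ and $V:=\operatorname{Var}Q$. The function $w$ is affine on the convex hull of the support of $Q$. Therefore
$$\mathbb Ew(Q)=w(q),\qquad \mathbb EN(Q)=N(q)-V,\qquad \mathbb ES(Q)=tV.$$
By Eq. (6),
$$2\int_0^1H(q,\beta)\,d\beta-(2t-t^2)N(q)=(1-t)A(q)-tV+\mathbb E\phi(Q).\tag{9}$$

If $S(q)=0$, then $V=0$. The right side of Eq. (9) is nonnegative, and the claim follows because $2t-t^2\ge\Psi(2t)$.

Assume from now on that $q$ lies in a component $I=(q_1,q_2)$ of $\{S>0\}$. On $I$, the function $B$ is a quadratic with leading coefficient $-1$ and nonnegative endpoint values. Hence
$$B(x)\ge(x-q_1)(q_2-x),\qquad x\in I.\tag{10}$$
Put $\rho:=A(q)/B(q)$. Lemma B.2(c) gives
$$A(q)\ge(t+\rho)V.\tag{11}$$

*Step 3: A bound on $S$.* We claim that
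$$S(x)\le(t+\rho)B(x),\qquad x\in I.\tag{12}$$
Suppose that an endpoint $q_i$ lies in $(0,1)$. A supporting line of $\gamma$ at $q_i$ lies above $tN$ and touches it there, so it is the tangent of $tN$. Consequently, $S(x)\le t(x-q_i)^2$. If both endpoints lie in $(0,1)$, these two bounds and Eq. (10) give $S\le tB$ on $I$.

We cannot have $I=(0,1)$, since then $w$ would be identically zero. By reflection, it remains to treat $q_1=0$ and $q_2<1$. In this case $w(x)=bx$ on $I$ for some $b\ge t$. With $r:=1-b$, we have
$$A(x)=x(b-t+tx),\qquad B(x)=x(r-x),\qquad r\ge q_2.$$
In particular, $\rho\ge(b-t)/r$. We use $S\le A$ and $S(x)\le t(r-x)^2$, and bound the smaller of two fractions by their mediant:
$$\frac{S(x)}{B(x)}\le\min\Big\{\frac{b-t+tx}{r-x},\ \frac{t(r-x)}{x}\Big\}\le\frac{b-t+tr}{r}\le\rho+t.$$
This proves Eq. (12).

*Step 4: Paying for the pooling.* On $I$, the bounds $S\le A$ and Eq. (12) imply
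$$\phi=\frac{1-t}{1/A+1/B}\ge\frac{(1-t)S}{1+t+\rho}.$$
The resulting lower bound on $\phi$ also holds at the endpoints of $I$, where $S=0$. Using $\mathbb ES(Q)=tV$ and Eq. (11), the right side of Eq. (9) is at least $VR(\rho)$, where
$$R(\rho):=(1-t)\rho-t^2+\frac{t(1-t)}{1+t+\rho}.$$
The function $R$ is increasing on $[0,\infty)$, and
$$R(0)=\frac{t(1-2t-t^2)}{1+t}.$$

If $R(\rho)\ge0$, the claim follows as before. Otherwise $R(0)<0$, so $t>1/3$, and also $\rho<t^2/(1-t)$. Eq. (11) then gives
$$tV\le A(q)=\frac{(1-t)\rho}{1+\rho}N(q)\le\frac{t^2(1-t)}{1-t+t^2}N(q)\le\frac{N(q)}6.$$
The last step uses $t^2(1-t)\le1/8$ and $1-t+t^2\ge3/4$ for $t\le1/2$. Since $(3t-1)^2-(t^2+2t-1)=2(2t-1)^2\ge0$, we obtain
$$VR(\rho)\ge VR(0)\ge-\frac{t^2+2t-1}{6}N(q)\ge-\frac{(3t-1)^2}{6}N(q).$$
Together with Eqs. (8) and (9), this proves the claim. □

**Lemma B.4 (Weighted acceptance rates).** *Let $\mu$ be a finitely supported probability measure on $(0,1)$, and let $\lambda>0$. There is a monotone re-ranking satisfying Eq. (5) for which the measure $\int\omega_\beta\,\mu(d\beta)$ is at most $\lambda$ times Lebesgue measure.*

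*Proof.* Let $\gamma_0(q):=\int T(q,\beta)\,\mu(d\beta)$. Define $\Gamma$ by requiring $\Gamma(q)+\lambda q^2/2$ to be the greatest convex minorant of $\gamma_0(q)+\lambda q^2/2$. Then $\Gamma\le\gamma_0$, and $-\Gamma''\le\lambda$ in the sense of distributions.

Consider a component $J=(x,x+a)$ of $\{\Gamma<\gamma_0\}$. The two functions agree at its endpoints, and $\Gamma''=-\lambda$ on $J$. Let $\ell$ be their common chord. Write $\tilde q=(q-x)/a$ and $\tilde\beta=(\beta-x)/a$, and let $\tilde\mu$ be the image of $\mu|_J$ under this rescaling. For $q\in J$,
$$\gamma_0(q)-\ell(q)=a\int T(\tilde q,\tilde\beta)\,\tilde\mu(d\tilde\beta),\qquad \Gamma(q)-\ell(q)=a\cdot\frac{\lambda a}2N(\tilde q).$$
Lemma B.3 therefore applies to $\tilde\mu$ with $t=\lambda a/2$. Call the resulting re-ranking $H_J$.

Apply a rescaled copy of $H_J$ within each $J$, and leave all other ranks unchanged. This defines a monotone re-ranking with
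$$T(q,\beta)-H(q,\beta)=a\big[T(\tilde q,\tilde\beta)-H_J(\tilde q,\tilde\beta)\big]\qquad\text{on }J\times J,$$
and $H=T$ outside these squares. The equality in Lemma B.3 gives $\int H(\cdot,\beta)\,\mu(d\beta)=\Gamma$. Hence $\int\omega_\beta\,\mu(d\beta)=-\Gamma''\le\lambda$.

Eq. (5) is immediate for $q$ outside the blocks. For $q\in J$,
$$N(q)-2\int_0^1H(q,\beta)\,d\beta\le\big(1-\Psi(\lambda a)\big)(q-x)(x+a-q).$$
The map $(y,z)\mapsto yz/(y+z)$ increases in each positive argument, so $(q-x)(x+a-q)\le aN(q)$. Finally, $z\mapsto z(1-\Psi(z))$ is nondecreasing: it equals $z(1-z/2)^2$ up to $2/3$ and $8/27$ afterwards. Thus $a(1-\Psi(\lambda a))\le1-\Psi(\lambda)$, which proves Eq. (5). □

*Proof of Theorem 4.1.* Let $\mathcal H$ be the set of monotone re-rankings satisfying Eq. (5). It is convex and contains $T$. It is compact under uniform convergence, because copulas are uniformly Lipschitz and all the defining conditions are closed. For each $\beta$, the functional
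$$E_\beta(H):=\int D\,d\omega_\beta=\int_0^1D'(q)\,\partial_qH(q,\beta)\,dq$$
is affine. It is also continuous, because derivatives of uniformly convergent concave functions converge almost everywhere, and $|\partial_qH|\le1$.

Put $\delta:=\lambda\int_0^1D$, and fix $\beta_1,\dots,\beta_n\in(0,1)$. Suppose that no $H\in\mathcal H$ has $E_{\beta_i}(H)\le\delta$ for all $i$. The compact convex set $\{(E_{\beta_i}(H))_i:H\in\mathcal H\}$ is then strictly separated from $(-\infty,\delta]^n$. Hence there is a probability vector $(\mu_i)$ with
$$\sum_i\mu_iE_{\beta_i}(H)>\delta\qquad\text{for all }H\in\mathcal H.$$
Since $D\ge0$, this contradicts Lemma B.4.

The closed sets $\{H\in\mathcal H:E_\beta(H)\le\delta\}$ thus have the finite intersection property. By compactness they have a common element. The constraints at $\beta\in\{0,1\}$ are trivial. □

*Proof of Theorem 4.2.* Extend $d_s$ by zero outside $[0,1]$. The rule that accepts when $\lambda U+\xi\le\theta$ has signed disparity
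$$\mathbb E\,d_s\Big(\frac{\theta-\xi}\lambda\Big)=\lambda\int_{(\theta-1)/\lambda}^{\theta/\lambda}d_s(u)\,du.$$
This proves the fairness bound.

Two individuals whose ranks differ by $x$ exchange order with probability $\kappa(x):=(1-\lambda x)_+^2/2$. Note that $\int_0^1\kappa=L(\lambda)$. The expected displacement of rank $u$ is
$$e(u):=\mathbb E[U'\mid U=u]-u=\int_0^{1-u}\kappa-\int_0^u\kappa.$$
It is nonincreasing and satisfies $e(1-u)=-e(u)$. Since $\kappa$ is convex, its average on $[u,1-u]$ is at most its average on $[0,1]$. Thus $e(u)\le(1-2u)L(\lambda)$ for $u\le1/2$. By symmetry, $\int_0^pe\le L(\lambda)N(p)$ for every $p$.

Let $\eta(u):=\mathbb P(Y=1\mid U=u)$, so that $0\le\eta\le1$ and $\int_0^1\eta=p$. By Eq. (1) and the monotonicity of $e$,
$$\mathrm{AUC}(s)-\mathrm{AUC}(s')=\frac1{N(p)}\int_0^1\eta e\le\frac1{N(p)}\int_0^pe\le L(\lambda).$$

For the converse, fix a re-ranking with the stated fairness guarantee, and let $k_\beta(u):=\mathbb P(U'\le\beta\mid U=u)$. Let $\varphi$ be smooth and compactly supported in $(0,1)$. For small $c>0$, two equally likely groups with rank densities $1\pm c\varphi'/2$ have $d_s=c\varphi$. The guarantee therefore implies
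$$\Big|\int_0^1\varphi'k_\beta\Big|\le\lambda\int_0^1|\varphi|.$$
Hence $k_\beta$ has a $\lambda$-Lipschitz version, which we use below.

For $0<\beta<1$, the uniform-noise rule has acceptance probability $k_\beta^*(u)=\min\{1,(\theta_\beta-\lambda u)_+\}$ for some $\theta_\beta>0$. Both $k_\beta$ and $k_\beta^*$ integrate to $\beta$. If $k_\beta(0)>k^*_\beta(0)$, then $k_\beta^*(0)=\theta_\beta<1$, and
$$k_\beta(u)\ge(k_\beta(0)-\lambda u)_+\ge k_\beta^*(u),$$
with strict inequality near zero. This is impossible, so $k_\beta(0)\le k_\beta^*(0)$.

Finally, let $Y=1$ exactly when $U\le p$, so that $\mathrm{AUC}(s)=1$. By Eq. (1) and dominated convergence, the AUC loss tends, as $p\to0$, to
$$1-\int_0^1k_\beta(0)\,d\beta\ge1-\int_0^1k_\beta^*(0)\,d\beta=e(0)=L(\lambda).\qquad\square$$
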